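# Approximate Common Fixed Points for Amenable Groups of Nonlinear Isometries of Bounded Convex Sets in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a discrete group is amenable if and only if each of its actions by isometries, not necessarily affine, on a nonempty bounded closed convex subset of a Banach space has approximate common fixed points. Neither compactness nor any geometric property of the space is assumed. The tool is a nonlinear average that is exactly equivariant under the action. Approximate common fixed points are also obtained for nonexpansive actions, on such sets, of cancellative left amenable monoids whose principal right ideals are linearly ordered. When the amenable group or such a monoid is countable, the whole system reduces to one equation, to which Tikhonov regularization applies.

**Mathematics Subject Classification:** 47H09, 47H10, 47H20, 43A07

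**Keywords:** approximate fixed point, amenable group, nonexpansive mapping, nonlinear average, coupling, Tikhonov regularization

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $M$ be a monoid, taken without topology. An *action* of $M$ on $C$ is a family of mappings $T_s:C\to C$, $s\in M$, such that

$$T_1=I,\qquad T_{st}=T_sT_t,\qquad \|T_sx-T_sy\|\le\|x-y\|.$$

If $M$ is a group, then each $T_s$ is an isometry of $C$ onto itself. Put $A_s=I-T_s$. The common fixed points of the action are the solutions of the system

$$A_s(u)=0\quad\forall s\in M,\qquad u\in C. \tag{1.1}$$

This system may have no solution even when $C$ is bounded, as the shift on the probability vectors in $\ell_1(\mathbf Z)$ shows. We call (1.1) *approximately solvable* if

$$\inf_{x\in C}\ \max_{s\in K}\|A_s(x)\|=0\quad\text{for every nonempty finite }K\subset M. \tag{1.2}$$

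We shall consider monoids with the following properties.

**Condition 1.1**

(M1) $M$ is left and right cancellative.

(M2) For every finite $K\subset M$ and $\eta>0$ there is a nonempty finite $F\subset M$ with $|sF\triangle F|\le\eta|F|$ for all $s\in K$.

(M3) For all $p,q\in M$, either $q\in pM$ or $p\in qM$.

Under (M1), property (M2) is Følner's form of left amenability [18]. Thus a group satisfies Condition 1.1 exactly when it is amenable. Other examples are $G\times\{0,1,2,\dots\}$ and $G\times[0,\infty)$ with $G$ amenable. They describe a nonexpansive mapping, or a one-parameter semigroup, together with a group of its symmetries.

For one mapping, approximate solvability requires nothing of the space. This is contained in a theorem of Ishikawa [15].

**Theorem 1.1.** *If $C$ is bounded, $T:C\to C$ is nonexpansive, $x_0\in C$ and $x_{n+1}=(x_n+Tx_n)/2$, then $\|x_n-Tx_n\|\to0$.*

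For several mappings, one therefore tries to replace the system by one equation. In Hilbert spaces, Buong [9] does this for finitely many inverse strongly monotone equations and an equilibrium problem. He combines them in one Tikhonov regularized problem, with weights of different orders of magnitude. In strictly convex spaces, a convex combination of the mappings with positive weights has precisely their common fixed points (Bruck [7]). Both reductions use the geometry of the norm, and both assume that a common solution exists. Suzuki [21] studies reductions without strict convexity for commutative semigroups on weakly compact sets. Our starting question is whether a reduction is possible with none of these assumptions. The main obstacle is (1.2) itself; for work on it in the commuting case see [22].

For affine actions, (1.2) is understood through the method of Day [11], see also [20].

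**Theorem 1.2.** *A group is amenable if and only if (1.2) holds for all its actions by affine isometries on nonempty bounded closed convex subsets of Banach spaces.*

For nonlinear actions, the principal results give exact solutions under additional hypotheses on $C$. The first is due to Bruck [8].

**Theorem 1.3.** *Let $C$ be weakly compact, or bounded and separable. Suppose that every nonexpansive $T:C\to C$ has a fixed point in each nonempty closed convex $T$-invariant subset of $C$. Then every commuting family of nonexpansive self-mappings of $C$ has a common fixed point.*

The second is due to Borzdyński and Wiśnicki [5].

**Theorem 1.4.** *If $X$ is a dual space and $C$ is weak\* compact, then every commuting family of weak\* continuous nonexpansive self-mappings of $C$ has a common fixed point.*

The extension of Theorem 1.4 to left amenable semigroups is known as Lau's problem. Borzdyński [4] obtained it for elementary amenable groups, and the recent preprint [17] treats the general case. In that problem compactness and weak\* continuity are part of the hypotheses.

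The averaging behind Theorem 1.2 does not work for nonlinear isometries. For instance, let $C\subset L_1[0,1]$ consist of the nondecreasing functions with values in $[0,1]$, and let $\theta f$ be the generalized inverse of $f$ (compare [13]). The distance between two functions is the area between their graphs, so $\theta$ is an isometric involution. It interchanges the constants $0$ and $1$, but sends their average to the indicator of $(1/2,1]$. So even the average of a whole finite orbit can be far from fixed.

In this paper we show that the word "affine" can nevertheless be deleted from Theorem 1.2. The results are as follows.

- For every group action we construct a nonlinear average that is exactly equivariant and is stable under small changes of the set being averaged (Theorem 2.1).
- This gives (1.2) for all amenable groups on bounded sets. For an arbitrary group, the worst nonlinear residual, relative to $\operatorname{diam}C$, is at most twice the worst affine one (Theorem 2.2).
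- For amenable groups on possibly unbounded sets, the minimal residual equals that of an associated affine action (Theorem 2.3).
- On bounded sets, (1.2) holds for every monoid satisfying Condition 1.1 (Theorem 2.4). If the monoid is also countable, then (1.1) reduces to one equation, and the fixed point property of $C$ alone yields a common solution (Theorem 2.5).

Several ideas come from elsewhere. Averages generated by one midpoint operation were constructed in [12], [19], and were applied in [2] to isometries preserving a given convex structure. Letting isometries act on a space of convex structures is an idea found in [3]. Random walks are used to estimate nonexpansive iterations in [10]. We also use the inverse riffle shuffle [1], and Broder's comparison of two sets by their first elements in a common random order [6]. The new step is Lemma 2.2, which averages many *different* midpoint operations without preferring any order among them.

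Throughout, $\mathbf N=\{1,2,\dots\}$, and $\mathbf P$ and $\mathbf E$ denote probability and expectation.

## 2. Main results

For a group $G$ and a nonempty finite $K\subset G$, put

$$\beta(K)=\inf_\mu\ \max_{s\in K}\ \tfrac12\|s\mu-\mu\|_1,$$

where $\mu$ runs over the probability vectors in $\ell_1(G)$ and $(s\mu)(g)=\mu(s^{-1}g)$. By density, it is enough to take finitely supported $\mu$ with rational values. We need one classical fact, from [11], [18].

**Proposition 2.1.** *A group $G$ is amenable, that is, satisfies (M2), if and only if $\beta(K)=0$ for every nonempty finite $K\subset G$.*

Let $(Y,d)$ be a complete metric space. A *midpoint operation* on $Y$ is a mapping $m:Y\times Y\to Y$ such that $m(x,x)=x$ and

$$d(m(x,y),m(x',y'))\le\tfrac12d(x,x')+\tfrac12d(y,y'). \tag{2.1}$$

Taking $x'=y'=u$ gives

$$d(m(x,y),u)\le\tfrac12d(x,u)+\tfrac12d(y,u). \tag{2.2}$$

Fix a family $\{m_i\}_{i\in\Lambda}$ of midpoint operations. No relation between them is assumed.

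A *list* of a finite set $B\subset\Lambda$ is an arrangement of its elements in a sequence without repetitions. For a list $\pi$ of $B$ and a function $z:\{0,1\}^B\to Y$, define a point $\Phi_\pi(z)$ recursively. If $B$ is empty, it is the only value of $z$. If $\pi$ consists of $i$ followed by the list $\sigma$, then

$$\Phi_\pi(z)=m_i\big(\Phi_\sigma(z^0),\Phi_\sigma(z^1)\big),$$

where $z^c$ is obtained from $z$ by setting the $i$-th coordinate equal to $c$.

**Lemma 2.1.** *Let $\pi,\pi'$ be lists of $B,B'$, and suppose that the elements of a set $J\subset B\cap B'$ occur in the same order in both. Let $(\xi,\xi')$ be uniformly distributed over the pairs in $\{0,1\}^B\times\{0,1\}^{B'}$ that agree on $J$. Then, for all $z:\{0,1\}^B\to Y$ and $z':\{0,1\}^{B'}\to Y$,*

$$d\big(\Phi_\pi(z),\Phi_{\pi'}(z')\big)\le\mathbf E\,d\big(z(\xi),z'(\xi')\big).$$

**Proof.** We use induction on $|B|+|B'|$. For two empty lists there is nothing to prove.

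Suppose that $\pi=(i,\sigma)$ with $i\notin J$. By (2.2), the left side is at most

$$\tfrac12\sum_{c=0}^1d\big(\Phi_\sigma(z^c),\Phi_{\pi'}(z')\big).$$

The bit $\xi_i$ is uniform and independent of all other coordinates of $(\xi,\xi')$. So the induction hypothesis for $\sigma,\pi',J$ gives the claim. The same argument applies if $\pi'$ begins with an element outside $J$.

In the remaining case $J\ne\emptyset$, and both lists begin with its first element: $\pi=(i,\sigma)$ and $\pi'=(i,\sigma')$. The outer operation is then $m_i$ for both points. By (2.1), the left side is at most

$$\tfrac12\sum_{c=0}^1d\big(\Phi_\sigma(z^c),\Phi_{\sigma'}((z')^c)\big).$$

Since $\xi_i=\xi'_i$, the induction hypothesis for $\sigma,\sigma',J\setminus\{i\}$ completes the proof. ∎

For a list $\pi$ of a nonempty set $B$, let $f(\pi)$ be its first entry. For $\xi\in\{0,1\}^B$, form the list $\pi*\xi$ by writing first the entries $i$ with $\xi_i=0$ and then those with $\xi_i=1$, keeping the old order within each part. Given points $a=(a_i)_{i\in B}$ of $Y$, define, for all lists $\pi$ of $B$ simultaneously,

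$$y_0(\pi;a)=a_{f(\pi)},\qquad y_{k+1}(\pi;a)=\Phi_\pi\big(\xi\mapsto y_k(\pi*\xi;a)\big). \tag{2.3}$$

**Lemma 2.2.** *The limit $\operatorname{av}_B(a)=\lim_{k\to\infty}y_k(\pi;a)$ exists and does not depend on $\pi$. If $\emptyset\ne B\subset B'$ are finite, $a\in Y^B$ and $a'\in Y^{B'}$, then*

$$d\big(\operatorname{av}_B(a),\operatorname{av}_{B'}(a')\big)\le\frac1{|B'|}\Big(\sum_{j\in B}d(a_j,a'_j)+\sum_{j\in B'\setminus B}\max_{i\in B}d(a_i,a'_j)\Big). \tag{2.4}$$

**Proof.** Fix lists $\pi,\pi'$ of $B,B'$. We construct a Markov chain $(\pi_l,\pi'_l,J_l)$ in which the elements of $J_l\subset B$ always occur in the same order in $\pi_l$ and $\pi'_l$. It starts at $(\pi,\pi',\emptyset)$.

Given the state at time $l$, draw $(\xi,\xi')$ as in Lemma 2.1 with $J=J_l$, and put

$$\pi_{l+1}=\pi_l*\xi,\qquad \pi'_{l+1}=\pi'_l*\xi'.$$

Since $\xi$ and $\xi'$ agree on $J_l$, this set has the same order in the two new lists. If $J_l\ne B$, let $i$ be the first entry of $\pi_l$ outside $J_l$, and consider the event

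$$\xi_i=\xi'_i=0,\qquad \xi_j=1\quad\forall j\in J_l. \tag{2.5}$$

On this event $i$ precedes all of $J_l$ in both new lists, and we set $J_{l+1}=J_l\cup\{i\}$. In all other cases we set $J_{l+1}=J_l$.

The sets $J_l$ never decrease, and (2.5) has conditional probability $2^{-|J_l|-2}$. Hence the expected time needed to reach $J_l=B$ is $\sum_{r=0}^{|B|-1}2^{r+2}<2^{|B|+2}$. By Markov's inequality,

$$\mathbf P(J_k\ne B)\le 2^{|B|+2}/k. \tag{2.6}$$

Next we find the limiting law of $f(\pi'_k)$. At each step $\xi'$ is uniform on $\{0,1\}^{B'}$ conditionally on the past, so the successive vectors $\xi'$ are independent and uniform. Attach to each $j\in B'$ the word formed by its first $k$ bits, written with the most recent bit first. By induction on $k$, the list $\pi'_k$ is sorted lexicographically by these words. The words are distinct with probability at least $1-|B'|^22^{-k}$. Conditionally on this, each element of $B'$ is equally likely to have the least word. Therefore

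$$\lim_{k\to\infty}\mathbf P\big(f(\pi'_k)=j\big)=1/|B'|\quad\forall j\in B'. \tag{2.7}$$

Now fix $k$. By (2.3) and Lemma 2.1, the numbers

$$\mathbf E\,d\big(y_{k-l}(\pi_l;a),\,y_{k-l}(\pi'_l;a')\big),\qquad l=0,\dots,k,$$

are nondecreasing in $l$. Comparing the first and the last gives

$$d\big(y_k(\pi;a),y_k(\pi';a')\big)\le\mathbf E\,d\big(a_{f(\pi_k)},a'_{f(\pi'_k)}\big).$$

Put $\psi(j)=d(a_j,a'_j)$ for $j\in B$, and $\psi(j)=\max_{i\in B}d(a_i,a'_j)$ for $j\in B'\setminus B$. If $J_k=B$ and $f(\pi'_k)\in B$, then $f(\pi_k)=f(\pi'_k)$. So, whenever $J_k=B$, the distance under the last expectation is at most $\psi(f(\pi'_k))$. That distance is also bounded independently of $k$. Thus (2.6) and (2.7) yield

$$\limsup_{k\to\infty}d\big(y_k(\pi;a),y_k(\pi';a')\big)\le\frac1{|B'|}\sum_{j\in B'}\psi(j). \tag{2.8}$$

Take first $B'=B$ and $a'=a$. Then (2.8) shows that the diameters of the finite sets

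$$Z_k=\{y_k(\pi;a):\pi\text{ is a list of }B\}$$

tend to zero. By (2.2), a closed ball containing $Z_k$ contains $Z_{k+1}$, and hence all later sets. The sequences $y_k(\pi;a)$ are therefore Cauchy and have a common limit. With this, (2.8) in the general case is (2.4). ∎

We apply the construction to a group $G$. Let $G$ act on $\Lambda=G\times\mathbf N$ by $s(g,j)=(sg,j)$. The second coordinate only allows group elements to be repeated.

**Theorem 2.1.** *Let a group $G$ act on $C$. To every nonempty finite $B\subset G\times\mathbf N$ one can assign a nonexpansive mapping $R_B:C\to C$ so that, for all $x,u\in C$ and $s\in G$:*

*(i)* $\displaystyle \|R_Bx-u\|\le\frac1{|B|}\sum_{(g,j)\in B}\|T_gx-u\|$;

*(ii)* $T_sR_B=R_{sB}$;

*(iii)* $\displaystyle \|R_Bx-R_{B'}x\|\le\frac{|B\triangle B'|}{|B\cup B'|}\ \operatorname{diam}\{T_gx:(g,j)\in B\cup B'\}$.

**Proof.** Take $Y=C$. For $i=(g,j)$ put

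$$m_i(y,z)=T_g\Big(\frac{T_g^{-1}y+T_g^{-1}z}{2}\Big),\qquad a_i(x)=T_gx.$$

Each $m_i$ is a midpoint operation, because $T_g$ is a surjective isometry. Define

$$R_Bx=\operatorname{av}_B(a(x)).$$

Inequality (2.4) with $B'=B$ shows that $R_B$ is nonexpansive. The average of the constant family $a'_i=u$ is $u$, so the same inequality gives (i).

The definitions give

$$T_sm_i(y,z)=m_{si}(T_sy,T_sz),\qquad T_sa_i(x)=a_{si}(x).$$

Relabelling each index $i$ as $si$ commutes with the operation $*$ and with taking the first entry. Induction in (2.3) therefore gives $T_sy_k(\pi;a(x))=y_k(s\pi;a(x))$, where $s\pi$ is the relabelled list of $sB$. The limits do not depend on the lists, so (ii) follows.

Finally, let $B''=B\cup B'$, and let $\Delta$ be the diameter in (iii). By (2.4),

$$\|R_Bx-R_{B''}x\|\le\frac{|B'\setminus B|}{|B''|}\Delta,\qquad \|R_{B'}x-R_{B''}x\|\le\frac{|B\setminus B'|}{|B''|}\Delta.$$

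Adding these inequalities proves (iii). ∎

The main theorem is a direct consequence.

**Theorem 2.2.** *Let $G$ be a group.*

*(i) For every action of $G$ on a bounded set $C$ and every nonempty finite $K\subset G$,*

$$\inf_{x\in C}\max_{s\in K}\|x-T_sx\|\le\frac{2\beta(K)}{1+\beta(K)}\operatorname{diam}C. \tag{2.9}$$

*There is an affine action on a bounded set for which the left side equals $\beta(K)\operatorname{diam}C$.*

*(ii) $G$ is amenable if and only if (1.1) is approximately solvable for every action of $G$ on a nonempty bounded closed convex subset of a Banach space.*

**Proof.** Let $\mu$ be a finitely supported probability vector whose values are multiples of $1/n$. Put

$$B=\{(g,j):1\le j\le n\mu(g)\},\qquad \tau_s=\tfrac12\|s\mu-\mu\|_1.$$

Then $|B|=n$, $|B\triangle sB|=2n\tau_s$ and $|B\cup sB|=n(1+\tau_s)$. By Theorem 2.1, for every $x\in C$,

$$\|T_sR_Bx-R_Bx\|=\|R_{sB}x-R_Bx\|\le\frac{2\tau_s}{1+\tau_s}\operatorname{diam}\{T_gx:g\in G\}. \tag{2.10}$$

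The function $\tau\mapsto2\tau/(1+\tau)$ is continuous and increasing. Taking the maximum over $s\in K$ and the infimum over $\mu$ gives (2.9).

For the rest we may assume that $G$ is nontrivial. Let it act by translations on the set of probability vectors in $\ell_1(G)$. This set has diameter $2$, and the left side of (2.9) is $2\beta(K)$ by definition. This completes (i). Statement (ii) follows from (2.9), this example and Proposition 2.1. ∎

**Remark.** By (2.10), one bounded orbit suffices for (1.2) when $G$ is amenable. Moreover, convexity was used only to supply one midpoint operation. Hence Theorem 2.1 and (2.10) hold for isometric actions on every complete metric space that has a midpoint operation, whether or not the group preserves it. This includes complete spaces with a conical geodesic bicombing in the sense of [2].

We next allow unbounded orbits. Let $P(C)$ be the set of finitely supported probability measures on $C$, with the Kantorovich distance

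$$W(\nu,\nu')=\min\mathbf E\|\zeta-\zeta'\|,$$

the minimum being over pairs of random points with laws $\nu$ and $\nu'$. Write $T_s\nu$ for the image measure. The action $\nu\mapsto T_s\nu$ is affine. Put

$$v(\nu)=\iint\|x-y\|\,d\nu(x)\,d\nu(y).$$

A *barycenter map* is a mapping $b:P(C)\to C$ with $b(\delta_x)=x$ and $\|b(\nu)-b(\nu')\|\le W(\nu,\nu')$. The usual mean $b_0(\nu)=\int x\,d\nu(x)$ is one.

**Theorem 2.3.** *Let an amenable group $G$ act on $C$, which may be unbounded, and let $K\subset G$ be nonempty and finite.*

*(i) For every $\varepsilon>0$ there is a barycenter map $b$ such that*

$$\|T_sb(\nu)-b(T_s\nu)\|\le\varepsilon\,v(\nu)\quad\forall s\in K,\ \nu\in P(C).$$

*(ii)* $\displaystyle\inf_{x\in C}\max_{s\in K}\|x-T_sx\|=\inf_{\nu\in P(C)}\max_{s\in K}W(\nu,T_s\nu).$

**Proof.** We may assume that $C$ has more than one point. Consider the Banach space of mappings $\varphi:P(C)\to X$ that vanish at all Dirac measures and have finite norm

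$$\|\varphi\|_v=\sup\{\|\varphi(\nu)\|/v(\nu):v(\nu)>0\}.$$

Let $\mathcal B$ be the set of all barycenter maps. For $b\in\mathcal B$ and $u\in C$ we have $\|b(\nu)-u\|\le W(\nu,\delta_u)=\int\|x-u\|\,d\nu(x)$. Using this twice gives

$$\|b(\nu)-b'(\nu)\|\le\int\|x-b'(\nu)\|\,d\nu(x)\le v(\nu)\quad\forall b,b'\in\mathcal B.$$

Thus $b\mapsto b-b_0$ identifies $\mathcal B$ with a subset of this Banach space of diameter at most $1$. The subset is nonempty and convex. It is closed, because convergence in $\|\cdot\|_v$ implies pointwise convergence and $C$ is closed.

Define $(g\cdot b)(\nu)=T_gb(T_g^{-1}\nu)$. Since $T_g$ preserves distances in $C$, and hence also $W$ and $v$, this is an action of $G$ on $\mathcal B$ by isometries. By Theorem 2.2 there is $b\in\mathcal B$ with $\|s\cdot b-b\|_v\le\varepsilon$ for all $s\in K$. Evaluating at $T_s\nu$ gives (i).

In (ii), Dirac measures show that the right side is at most the left. Conversely, fix $\nu$ and put $x=b(\nu)$, with $b$ as in (i). Then

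$$\|x-T_sx\|\le W(\nu,T_s\nu)+\varepsilon v(\nu)\quad\forall s\in K.$$

Let $\varepsilon\to0$, and then take the infimum over $\nu$. ∎

These barycenter maps allow us to admit mappings that are not invertible. The proof uses anchored steps of Halpern's type [14] along an ordered Følner set.

**Theorem 2.4.** *Let $M$ satisfy Condition 1.1 and let $C$ be bounded. Then (1.1) is approximately solvable for every action of $M$ on $C$.*

**Proof.** Put $D=\operatorname{diam}C$, and let $U$ be the group of invertible elements of $M$.

First, $U$ is amenable. Given a finite $K_0\subset U$ and $\eta>0$, choose by (M2) a nonempty finite $F_0\subset M$ with $\sum_{u\in K_0}|uF_0\triangle F_0|\le\eta|F_0|$. Both sides are additive over the partition of $M$ into the sets $Up$. So some nonempty piece $F_0\cap Up$ satisfies the same inequality. By right cancellation, $u\mapsto up$ is a bijection of $U$ onto $Up$ that commutes with left translations. Hence $U$ satisfies (M2).

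Write $p\le q$ if $q\in pM$, and in that case let $p\backslash q$ be the unique $r$ with $pr=q$. By (M3), any two elements are comparable. Call $p$ and $q$ *equivalent* if $p\le q\le p$; then $p\backslash q\in U$ by left cancellation. Note also that $p\le q$ implies $sp\le sq$ and $(sp)\backslash(sq)=p\backslash q$.

Fix a nonempty finite $K\subset M$ and $0<\eta<1$. Take $F$ from (M2), and put

$$n=|F|,\qquad t=\min\Big\{1,\frac1{n\sqrt\eta}\Big\},\qquad \kappa=\frac{\eta}{n^2},\qquad L=F\cup\bigcup_{s\in K}sF.$$

Let $\omega$ be a greatest element of $L$. Let $U_0\subset U$ be the finite set of all $p\backslash q$ with $p,q\in L$ equivalent.

For $a\in C$ and a barycenter map $b$, define $Vx=b\big((1-t)\delta_x+t\delta_a\big)$. Then

$$\|Vx-Vy\|\le(1-t)\|x-y\|,\qquad \|Vx-x\|\le tD. \tag{2.11}$$

Apply Theorems 2.2 and 2.3 to the group $U$ and the set $U_0$. They give $a$ and $b$ such that $\|T_ua-a\|\le\kappa/2$ and $\|T_ub(\nu)-b(T_u\nu)\|\le\kappa/2$ for all $u\in U_0$ and $\nu\in P(C)$. With this choice,

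$$\|T_uVx-VT_ux\|\le\kappa\quad\forall u\in U_0,\ x\in C. \tag{2.12}$$

For a nondecreasing list $\mathbf p=(p_1,\dots,p_k)$ of a subset of $L$, put

$$h(\mathbf p)=T_{p_1}V\,T_{p_1\backslash p_2}V\cdots T_{p_{k-1}\backslash p_k}V\,T_{p_k\backslash\omega}\,a.$$

All factors are nonexpansive. We estimate the effect of three operations.

(a) Deleting one entry replaces a block $T_rVT_{r'}$ by $T_rT_{r'}$. By (2.11), this changes $h$ by at most $tD$.

(b) Interchanging adjacent equivalent entries $p$ and $pu$ replaces a block $T_r\,V\,(T_uV)\,T_{r'}$ by $T_r\,(T_uVT_u^{-1})\,(VT_u)\,T_{r'}$. By (2.12), this changes $h$ by at most $2\kappa$.

(c) If $\mathbf p$ lists $F$ and $s\in K$, then $s\mathbf p$ is a nondecreasing list of $sF$. The expressions for $T_sh(\mathbf p)$ and $h(s\mathbf p)$ differ only in the point to which the innermost $V$ is applied. By (2.11), they are at most $(1-t)^nD$ apart.

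Now let $\mathbf p$ be a nondecreasing list of $F$, and let $x=h(\mathbf p)$. For $s\in K$, delete from $\mathbf p$ and $s\mathbf p$ all entries outside $F\cap sF$. This takes at most $\eta n$ deletions in total. What remains are two nondecreasing lists of the same nonempty set. They differ by at most $n^2/2$ interchanges of adjacent equivalent entries. Consequently,

$$\|T_sx-x\|\le(1-t)^nD+\eta ntD+n^2\kappa\le\big(e^{-1/\sqrt\eta}+\sqrt\eta\,\big)D+\eta\quad\forall s\in K.$$

The right side tends to zero with $\eta$. ∎

We can now answer the question about a single equation. As in [9], we use weights of separated orders of magnitude. They are attached to increasingly invariant mappings, in the manner of a construction for random walks on amenable groups [16].

**Theorem 2.5.** *Let a countable monoid $M$ satisfying Condition 1.1 act on a bounded set $C$. There is a nonexpansive mapping $R:C\to C$ with the following properties.*

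*(i) A sequence $\{x_l\}\subset C$ satisfies $\|x_l-Rx_l\|\to0$ if and only if $\|A_s(x_l)\|\to0$ for every $s\in M$. In particular, the fixed points of $R$ are exactly the solutions of (1.1).*

*(ii) For $a\in C$ and $\alpha>0$, the regularized equation*

$$(I-R)u_\alpha+\alpha(u_\alpha-a)=0 \tag{2.13}$$

*has a unique solution $u_\alpha\in C$, and $\lim_{\alpha\to+0}\|A_s(u_\alpha)\|=0$ for every $s\in M$.*

*(iii) If every nonexpansive self-mapping of $C$ has a fixed point, then (1.1) has a solution.*

**Proof.** Put $D=\operatorname{diam}C$. Enumerate $M$ as $s_1,s_2,\dots$, with repetitions if necessary, and set

$$\rho(x)=\sum_{j=1}^\infty2^{-j}\|A_{s_j}(x)\|.$$

The function $\rho$ is $2$-Lipschitz. Also, $\rho(x_l)\to0$ if and only if $\|A_s(x_l)\|\to0$ for every $s$.

Let $\mathcal N$ be the set of nonexpansive mappings $Q:C\to C$ such that $\|Qx_l-x_l\|\to0$ whenever $\rho(x_l)\to0$. It contains $I$. It is a bounded closed convex subset of the Banach space of bounded mappings $C\to X$ with the supremum norm. The inequality

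$$\|T_sQx-x\|\le\|Qx-x\|+\|A_s(x)\|$$

shows that $Q\mapsto T_sQ$ maps $\mathcal N$ into itself, and these mappings form an action of $M$. Applying Theorem 2.4 to it, we find elements $Q\in\mathcal N$ for which $\sup_x\rho(Qx)$ is arbitrarily small.

Take the weights $c_k=k/(k+1)!$. They satisfy

$$\sum_{k\ge1}c_k=1,\qquad \sum_{k>n}c_k=\frac{c_n}{n}.$$

Choose $Q_1,Q_2,\dots\in\mathcal N$ successively so that, for all $x\in C$,

$$\rho(Q_nx)\le\frac1n,\qquad \|Q_kQ_nx-Q_nx\|\le\frac{c_n}{n}\quad(k<n).$$

This is possible because $Q_1,\dots,Q_{n-1}$ belong to $\mathcal N$, so both requirements hold once $\sup_x\rho(Q_nx)$ is small enough. Define $R=\sum_kc_kQ_k$. Then $R\in\mathcal N$, which is the "if" part of (i).

For the converse, fix $x$ and $n$, and put $q=Q_nx$. The distance $\|Q_kx-q\|$ is at most $\|x-q\|+c_n/n$ for $k<n$, is zero for $k=n$, and is at most $D$ for $k>n$. Hence

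$$\|x-q\|\le\|x-Rx\|+(1-c_n)\|x-q\|+(1+D)\frac{c_n}{n}.$$

Since $\rho(x)\le\rho(q)+2\|x-q\|$, it follows that

$$\rho(x)\le\frac2{c_n}\|x-Rx\|+\frac{3+2D}{n}\quad\forall x\in C,\ n\in\mathbf N.$$

If $\|x_l-Rx_l\|\to0$, let first $l\to\infty$ and then $n\to\infty$ to obtain $\rho(x_l)\to0$. Constant sequences give the assertion about fixed points. This proves (i), and (iii) follows at once.

Equation (2.13) says that $u_\alpha$ is a fixed point of the strict contraction $u\mapsto(Ru+\alpha a)/(1+\alpha)$ of $C$. So it has exactly one solution, and $\|u_\alpha-Ru_\alpha\|\le\alpha D$. Now (i) gives (ii). ∎

**Remark.** For countable groups, amenability is also necessary for the reduction in Theorem 2.5(i) to exist for all actions on bounded sets. Indeed, by Theorem 1.1 such a mapping $R$ forces (1.2), and Theorem 2.2 applies.

**Remark.** Let $M$ satisfy Condition 1.1, let $C$ be weak\* compact in a dual space, and let every $T_s$ be weak\* continuous. The sets $\{x\in C:\|A_s(x)\|\le\varepsilon\}$ are weak\* closed, and by Theorem 2.4 they have the finite intersection property. Hence (1.1) has a solution. The case of discrete amenable groups in Lau's problem (see [4], [17]) thus follows from approximate solvability, which itself needs no compactness.
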